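# THE CRITICAL RATE OF VANISHING DISCOUNT IN EMPIRICAL MARKOV GAMES: FINITE AND COMPACT ACTION SETS

Claude

*Autonomous unpublished manuscript*

Two players face a zero-sum Markov game $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$ under the average criterion. They observe the i.i.d. disturbances but do not know their law. At stage $t$ each uses an optimal action of the $\alpha_t$-discounted game built on the empirical distribution of the past disturbances, where $\alpha_t\to1$. We ask how fast the horizon $H_t=(1-\alpha_t)^{-1}$ may grow.

For finite action sets, under drift and minorization conditions, these strategies are average optimal whenever $H_t=O(t/\log^5t)$. The state and disturbance spaces are arbitrary Borel spaces, and no continuity is needed. For every schedule with $H_t\ge400t$, the strategies fail in some two-action model that satisfies these conditions as well as continuity and equi-Lipschitz conditions. Thus $H_t=O(t^\nu)$ guarantees optimality if and only if $\nu<1$. For compact action sets and bounded disturbances in $\mathbb R^k$, under all the conditions just named, the critical exponent is $1/\max\{2,k\}$.

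*Keywords:* Markov games, empirical distribution, vanishing discount, average criterion

*Classification:* 91A15, 93E35

## 1. INTRODUCTION

A player who does not know the law of a game can estimate it from the past and act as though the estimate were exact. The player must then decide how far ahead to plan. A short horizon neglects the future, while a long one may exploit features of the estimate that the real game does not have. We study how long the horizon can safely be for games of the form

$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\ldots,\tag{1}$$

where $F$ is known and the disturbances $\xi_t$ are observed and i.i.d. with unknown law $\theta$.

Luque-Vásquez and Minjárez-Sosa [11] let the players solve, at stage $t$, the discounted game with the current empirical distribution and a discount factor $\alpha_t\nearrow1$. Their Theorem 5.3 gives average optimality under drift, minorization and continuity conditions, when the disturbances lie in $\mathbb R^k$ and the discounted values are equi-Lipschitz functions of the disturbance. The factor $\alpha_t$ may change only on a set of times of density zero, and

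$$H_t:=(1-\alpha_t)^{-1}=O(t^\nu),\qquad \nu<\frac1{2m},\tag{2}$$

where $m>\max\{2,k\}$ is tied to a moment condition. In particular $\nu<1/4$, and the range shrinks with the dimension. Our question is: *for which exponents $\nu$ is this theorem true?*

We keep the drift and minorization conditions of [11] throughout. For finite action sets the answer is exactly $\nu<1$. In fact $\alpha_t\to1$ and $H_t=O(t/\log^5t)$ suffice, and the Euclidean structure, the moment, continuity and Lipschitz conditions, and the other restrictions on $\alpha_t$ can all be dropped (Theorem 4.1). At $\nu=1$ the conclusion is false even when all of them are kept (Theorem 4.2). For compact action sets and bounded disturbances, under the continuity and Lipschitz conditions, it is true for $\nu<1/\max\{2,k\}$ and false for $\nu>1/\max\{2,k\}$ (Theorem 5.1).

The exponent one is larger than a perturbation argument suggests. A sampling error of order $t^{-1/2}$ per stage can move the discounted value by $H_tt^{-1/2}$, which diverges when $H_t\gg\sqrt t$. This would be harmless if the empirical game forgot its initial state, but it need not inherit the minorization. For example, if $x_{t+1}=x_t+\xi_t \pmod 1$ with uniform $\xi_t$, the true states are independent, whereas the empirical chain never leaves a countable coset determined by its initial state. Moreover, the players of the empirical game know the sample and can steer toward states where it is misleading.

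We therefore truncate the empirical Shapley equation, so that its solution depends little on each observation. We then use regeneration repeatedly to show that the truncation is active only at states too rare to be reached. The counterexample works in the opposite direction. Its state hides the history behind the disturbances, and the history becomes readable after about $t\log t$ draws from a sample of size $t$.

Vanishing discount schemes for adaptive control go back to [7, 12], and [13] treats average games whose disturbances have a density. That a shorter horizon can perform better in an estimated model was shown for finite control models in [9]. For finite state spaces, [17] analyzes the empirical average model directly. On general spaces, [16] gives rates under both criteria for Wasserstein-Lipschitz control models, and [3] proves limit theorems for a fixed discount factor. Bounds that do not depend on the state space were obtained for finite action sets in [10], with fresh samples at every node of a search tree. We know of no earlier result locating the critical exponent in (2).

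Our proofs use several known ideas: splitting [14], the fixed-point approach to the average optimality equation [15], truncation of the span of a value function [6], and uniform stability with resampled blocks [1, 2, 5].

Sections 2 and 3 set out the model, the hypotheses and three lemmas. Finite action sets are treated in Section 4 and compact ones in Section 5. Section 6 discusses the scope of the results.

**Notation.** We write $\mu(u)=\int u\,\mathrm d\mu$, $u^\pm=\max\{\pm u,0\}$ and $[y]_L=\max\{-L,\min\{y,L\}\}$. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Logarithms are natural unless a base is shown.

## 2. THE GAME MODEL

The state space $X$, the action spaces $A,B$ and the disturbance space $S$ are Borel spaces. The nonempty sets of admissible actions $A(x),B(x)$ have Borel graphs, and $\mathbb K$ is the set of admissible triples $z=(x,a,b)$. The dynamics $F:\mathbb K\times S\to X$ and the payoff $r:\mathbb K\to\mathbb R$ are measurable. Player 1 maximizes and player 2 minimizes.

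Strategies may use all past states, actions and disturbances, together with the current state. The average payoff is

$$J(x,\pi^1,\pi^2)=\liminf_{n\to\infty}\frac1nE_x^{\pi^1,\pi^2}\sum_{t<n}r(x_t,a_t,b_t).$$

A strategy is *average optimal* if, from every initial state, it guarantees the value of this game against every strategy of the opponent.

Let $\theta_t$ be the empirical distribution of $\Xi_t=(\xi_0,\ldots,\xi_{t-1})$, and put

$$Qu(z)=\int u(F(z,s))\,\theta(\mathrm ds),\qquad Q_tu(z)=\int u(F(z,s))\,\theta_t(\mathrm ds).$$

For a function $q$ on $\mathbb K$, let $\operatorname{val}q\,(x)$ be the value in mixed actions of the one-shot game $q(x,\cdot,\cdot)$. Fix a nonrandom *schedule* $\{\alpha_t\}\subset(0,1)$, with horizons $H_t=(1-\alpha_t)^{-1}$. The true and the empirical discounted values satisfy

$$V_\alpha=\operatorname{val}(r+\alpha QV_\alpha),\qquad \hat V_t=\operatorname{val}q_t,\quad\text{where } q_t:=r+\alpha_tQ_t\hat V_t.\tag{3}$$

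**Empirical strategies.** Let $\varphi^i_t(\cdot|x,\Xi_t)$ be any measurable choice of optimal mixed actions of player $i$ in $q_t(x,\cdot,\cdot)$. The *empirical strategy* $\pi^i_*$ uses $\varphi_t^i(\cdot|x_t,\Xi_t)$ at stage $t\ge1$ and is arbitrary at stage $0$. The sample thus consists of the same disturbances that produced $x_t$. As in [11], we also consider the *averaged strategy* $\bar\pi^i_*$, which is the Markov strategy with kernels $x\mapsto E\varphi_t^i(\cdot|x,\Xi_t)$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**Assumption 3.1.** (Drift and minorization) There are measurable functions $W:X\to[1,\infty)$ and $\psi:\mathbb K\to[0,1]$, a number $\beta\in(0,1)$ and a probability measure $m^*$ on $X$ with $d:=m^*(W)<\infty$, such that $|r|/W$ is bounded and, for all $z=(x,a,b)\in\mathbb K$:

(a) $Q(\cdot|z)\ge\psi(z)m^*(\cdot)$ and $QW(z)\le\beta W(x)+\psi(z)d$;

(b) $W(F(z,s))\le\beta W(x)+d$ for all $s\in S$.

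**Assumption 3.2.** (Continuity) The action multifunctions are continuous and compact-valued. The functions $r$, $W$, $QW$ and $F(\cdot,s)$, $s\in S$, are continuous.

**Assumption 3.3.** (Equi-Lipschitz condition) We have $S=\mathbb R^k$, and $E|\xi_0|^{km/[(m-k)(m-2)]}<\infty$ for some $m>\max\{2,k\}$. The functions $s\mapsto V_\alpha(F(x,a,b,s))/W(x)$, for $(x,a,b)\in\mathbb K$ and $\alpha\in(0,1)$, have a common Lipschitz constant.

These are Assumptions 3.1–3.3 and 5.1 of [11], except that $\int\inf_{a,b}\psi\,\mathrm dm^*>0$ is also required there. We do not use that condition. It holds in both of our counterexamples, where $\psi$ is a positive constant.

In the rest of this section, Assumption 3.1 holds, and either $A,B$ are finite or Assumption 3.2 holds. The discounted values then exist and satisfy (3), and optimal mixed actions exist. Under Assumption 3.2 this is [11, Theorems 3.6 and 4.1], which rest on [8]. For finite action sets it follows from Banach's theorem after the next reduction.

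**Remark 3.4.** (Reduction to bounded payoff) Fix the initial state $x_0$, and let $\bar W=\max\{W(x_0),d/(1-\beta)\}$. By Assumption 3.1(b), the set $X'=\{W\le\bar W\}$ is invariant under all actions and disturbances. The function $\psi$ is positive at some triple over $X'$, since otherwise part (a) would give $\inf_{X'}W\le\beta\inf_{X'}W$. Hence $m^*(X')=1$.

Restricting to $X'$ and changing $r$ affinely, we may assume in the proofs of the positive results that $1\le W\le\bar W$ and $0\le r\le1$. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on the model, on $x_0$ and on the schedule.

Define

$$R(\cdot|z)=Q(\cdot|z)-\psi(z)m^*,\qquad \mathcal Mu(x)=\sup_{a,b}Ru(x,a,b),\qquad\beta_1=\frac{1+\beta}2.$$

The kernel $R$ is nonnegative and $RW\le\beta W$. Also, $Qu=Ru$ whenever $m^*(u)=0$. For finite action sets put $K=|A||B|$.

**Lemma 3.5.** Let $u$ and $\varepsilon\ge0$ be bounded, jointly measurable random functions on $X$, and let $\delta$ be a bounded random variable. Suppose that $m^*(u)=0$ and that, for both signs,

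$$\pm(\delta+u)\le\varepsilon+\mathcal Mu^\pm.\tag{4}$$

Let $p\ge1$. Suppose either that $u,\varepsilon,\delta$ are nonrandom, or that $A,B$ are finite and $K^{1/p}\beta\le\beta_1$. Then

$$\|\delta\|_p+\sup_x\|u(x)\|_p\le C\sup_x\|\varepsilon(x)\|_p,$$

where $C$ depends only on $\beta$ and $\bar W$.

*Proof.* Put $N(u)=\sup_x\|u(x)\|_p/W(x)$. In either case $N(\mathcal Mu)\le\beta_1N(u)$. In the random case this follows from Minkowski's inequality, since a maximum of $K$ variables costs a factor $K^{1/p}$.

Let $u_1=u^+1_{\{\delta\ge0\}}$. By (4), $u_1\le\varepsilon+\mathcal Mu_1$, so $N(u_1)\le N(\varepsilon)/(1-\beta_1)$. Moreover, $(\delta+u)1_{\{\delta\ge0\}}\le\varepsilon+\mathcal Mu_1$, and the left side has $m^*$-integral $\delta^+$. Therefore $\|\delta^+\|_p\le\bar WN(\varepsilon)/(1-\beta_1)$. The same bound holds for $\delta^-$.

Finally, $|u|\le|\delta|+\varepsilon+\mathcal M|u|$ gives $N(u)\le(\|\delta\|_p+N(\varepsilon))/(1-\beta_1)$. □

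**Lemma 3.6.** There are a constant $j^*$ and a bounded measurable function $h$ with $m^*(h)=0$ such that

$$j^*+h=\operatorname{val}q^*,\qquad q^*:=r+Qh.$$

Moreover, $\phi_\alpha:=V_\alpha-m^*(V_\alpha)$ satisfies $\|\phi_\alpha-h\|\le C(1-\alpha)$.

*Proof.* With $j_\alpha=(1-\alpha)m^*(V_\alpha)\in[0,1]$, equation (3) reads $j_\alpha+\phi_\alpha=\operatorname{val}(r+\alpha R\phi_\alpha)$. Thus $|\phi_\alpha|\le1+\mathcal M|\phi_\alpha|$, and so $\|\phi_\alpha\|\le\bar W/(1-\beta)$.

Subtracting the equations for $\alpha$ and $\alpha'$ gives (4) with $u=\phi_\alpha-\phi_{\alpha'}$, $\delta=j_\alpha-j_{\alpha'}$ and $\varepsilon=|\alpha-\alpha'|\bar W/(1-\beta)$. Hence $(j_\alpha,\phi_\alpha)$ is Lipschitz in $\alpha$ for the supremum norm. Its limit as $\alpha\to1$ is the required pair. □

Adding a constant to a one-shot game does not change its optimal actions. The relevant error is therefore

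$$\Delta_t(x)=\min\Big\{1,\ \inf_{c\in\mathbb R}\sup_{a,b}|q_t(x,a,b)-c-q^*(x,a,b)|\Big\}.$$

**Lemma 3.7.** The average game has value $j^*$. Suppose that for each initial state, after the reduction of Remark 3.4, we have $E\Delta_t(x_t)\to0$ under every pair of strategies and $\sup_xE\Delta_t(x)\to0$. Then the empirical and the averaged strategies are average optimal.

*Proof.* Since $\varphi^1_t$ is optimal in $q_t$ and $q^*$ is bounded,

$$q^*(x,\varphi_t^1,b)\ge j^*+h(x)-C\Delta_t(x)\qquad\text{for all }b\in B(x).\tag{5}$$

Under $(\pi^1_*,\pi^2)$ it follows that

$$E[r(x_t,a_t,b_t)+h(x_{t+1})-h(x_t)]\ge j^*-CE\Delta_t(x_t).$$

Summing over $t$ gives $J(x_0,\pi_*^1,\pi^2)\ge j^*$. For $\bar\pi^1_*$, first take expectations in (5) with $x$ and $b$ fixed. Player 2 is treated symmetrically. The same computation with optimal actions of $q^*$ has no error term, and shows that $j^*$ is the value. □

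## 4. VANISHING DISCOUNT UNDER FINITE ACTION SETS

**Theorem 4.1.** Let $A$ and $B$ be finite and let Assumption 3.1 hold. If $\alpha_t\to1$ and $H_t=O(t/\log^5t)$, then the empirical strategies $\pi^1_*,\pi^2_*$ and the averaged strategies $\bar\pi^1_*,\bar\pi_*^2$ are average optimal.

**Theorem 4.2.** Let $\{\alpha_t\}$ be any schedule with $H_t\ge400t$ for all large $t$. There is a model satisfying Assumptions 3.1–3.3, with compact $X$, $|A|=2$, $|B|=1$, bounded payoff and bounded real disturbances, in which

$$J(x_0,\pi^1_*,\pi^2)\le j^*-\tfrac18$$

for some initial state $x_0$ and every choice of the empirical strategy $\pi^1_*$.

**Remark 4.3.** The schedule $H_t=400\cdot2^{\lceil\log_2t\rceil}$ is nondecreasing, changes on a set of density zero, and is $O(t)$. Hence, for finite action sets, the conclusion of [11, Theorem 5.3] holds for all schedules of that theorem's type with $H_t=O(t^\nu)$ if and only if $\nu<1$.

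### 4.1. Proof of Theorem 4.1

We verify the hypotheses of Lemma 3.7 at a large time $n$, and write $\alpha=\alpha_n$, $H=H_n$, $\Xi=\Xi_n$. Replacing an inadmissible action by the first admissible one, we regard the model as defined on $X\times A\times B$. Set

$$C_1=3+\frac{3\bar W}{1-\beta_1},\quad L=2C_1\log n,\quad p_0=(\log n)^{4/3},\quad M=\lceil(\log n)^{11/3}\rceil,\quad\lambda=\frac{4LH}n.$$

Then $\lambda=O(\log^{-4}n)$ and

$$M\lambda\to0,\qquad L\sqrt{p_0/M}\to0,\qquad p_0/L\to\infty,\qquad M/L\to\infty.\tag{6}$$

All assertions below are for $n$ beyond a nonrandom threshold.

**The truncated game.** Consider the operator

$$v\longmapsto\alpha m^*(v)+\big[\operatorname{val}(r+\alpha Q_nv)-\alpha m^*(v)\big]_L.$$

It is the pointwise median of $\alpha m^*(v)-L$, $\operatorname{val}(r+\alpha Q_nv)$ and $\alpha m^*(v)+L$. It is therefore an $\alpha$-contraction, and it preserves the functions with values in $[0,H]$. Its fixed point $v$ is jointly measurable in $(x,\Xi)$. Put $f=v-m^*(v)$ and $j=(1-\alpha)m^*(v)\in[0,1]$. Then

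$$j+f=[\operatorname{val}(r+\alpha Q_nf)]_L,\qquad m^*(f)=0.\tag{7}$$

The oscillation of $f$ is at most $2L$, and $\|f\|\le L+1$. Since $|[y]_L-j|\le|y-j|$,

$$|f(x)|\le1+\max_{a,b}Q_n|f|(x,a,b).\tag{8}$$

The truncation is inactive wherever $|f|<L-1$.

Changing one observation changes the operator, evaluated at $v$, by at most $2L/n$. It thus changes the fixed point by at most $2LH/n$. Consequently,

$$\|f_\Xi-f_{\tilde\Xi}\|\le i\lambda\quad\text{if }\Xi\text{ and }\tilde\Xi\text{ differ in }i\text{ coordinates}.\tag{9}$$

Let $\Xi'$ be a copy of $\Xi$ independent of the whole play. For an index set $J$, let $\Xi^J$ be $\Xi$ with the coordinates in $J$ taken from $\Xi'$, and put $f^J=f_{\Xi^J}$.

**Lemma 4.4.** There are numbers $\varepsilon_n\to0$ such that, for all $x$ and $z$,

$$\|f(x)-h(x)\|_{p_0}\le\varepsilon_n,\qquad\|Q_nf(z)-Qh(z)\|_{p_0}\le\varepsilon_n.$$

*Proof.* Let $G=Q_nf-Qf$. By (9), $G(z)$ is within $2M\lambda$ of the average, over all sets $J$ of $M$ indices, of

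$$\frac1M\sum_{i\in J}\big(f^J(F(z,\xi_i))-Qf^J(z)\big).$$

Given $\Xi^J$, the summands are independent and centered, and each lies in an interval of length $2L$. The inequalities of Hoeffding and Minkowski give

$$\|G(z)\|_{p_0}\le2M\lambda+CL\sqrt{p_0/M},$$

which tends to zero by (6).

Put $u=f-h$ and $\delta=j-j^*$. Then

$$\alpha Q_nf-Qh=\alpha G+\alpha Ru-(1-\alpha)Qh.$$

Since $|j^*+h|\le L$, truncation moves any number toward $j^*+h(x)$. Thus (7) and Lemma 3.6 give (4) with $\varepsilon=\max_{a,b}|G|+(1-\alpha)\|h\|$. Lemma 3.5 yields the first bound. The second follows from $Q_nf-Qh=G+Qu$. □

The tail bounds supplied by this lemma are far too weak to cover all the states that the players can reach. The next lemma improves them. Define the event

$$\mathcal G(c,p)=\big\{m^*\{x:|f(x)|>c\}\le e^{-p}\big\}.$$

A *path* is a finite nonrandom list of triples $(a,b,i)\in A\times B\times\{0,\ldots,n-1\}$. It acts on states by applying the maps $F(\cdot,a,b,\xi_i)$ in turn. There are at most $(Kn)^{D+1}$ paths of length at most $D$.

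**Lemma 4.5.** Let $c\ge0$ and $p_0\le p\le n/\log n$. Let $y$ be a state that is a measurable function of the observations in a nonrandom set of at most $n/\log^2n$ indices. Then

$$P\big(\mathcal G(c,p),\ |f(y)|>c+C_1\big)\le e^{-4p}.$$

*Proof.* Let $\chi(z,\cdot)$ be a jointly measurable density of $\psi(z)m^*$ with respect to $Q(\cdot|z)$, with values in $[0,1]$. Writing $y_i=F(z,\xi_i)$, split $Q_n=R_n+R_n'$, where

$$R'_nu(z)=\frac1n\sum_{i<n}\chi(z,y_i)u(y_i).$$

Take $u=(|f|-c-2)^+$. Then $0\le u\le L$, and (8) gives $u\le1+\max_{a,b}Q_nu$. Call $z=(x,a,b)$ *regular* if

$$R_nW(z)\le\beta_1W(x)\qquad\text{and}\qquad R_n'u(z)\le2.$$

Suppose that $z$ is a function of $(\xi_i)_{i\in I}$, where $I$ is nonrandom and $|I|\le2n/\log^2n$. Given these observations, the terms of $R_nW(z)$ with $i\notin I$ are i.i.d. in $[0,\bar W]$, with mean $RW(z)\le\beta W(x)$. The remaining terms contribute $o(1)$. By Hoeffding's inequality, the first requirement fails with probability at most $e^{-c_1n}$, where $c_1>0$ is a constant.

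For the second requirement, note that $R'_nu(z)\le1+LY$, where

$$Y=\frac1{n-|I|}\sum_{i\notin I}\chi(z,y_i)1_{\{|f(y_i)|>c+2\}}.$$

Let $J$ range over the sets of $M$ indices disjoint from $I$. Since $M\lambda\le1$, (9) shows that $MY$ is at most the average over $J$ of

$$Y_J=\sum_{i\in J}\chi(z,y_i)1_{\{|f^J(y_i)|>c+1\}}.$$

It also shows that $\mathcal G(c,p)$ is contained in each of the events

$$\mathcal G_J=\big\{m^*\{|f^J|>c+1\}\le e^{-p}\big\}.$$

Both $\mathcal G_J$ and $z$ are determined by $\Xi^J$. Given $\Xi^J$, on $\mathcal G_J$, the terms of $Y_J$ are i.i.d. in $[0,1]$ with mean at most $e^{-p}$. Hence

$$E[1_{\mathcal G_J}e^{pY_J}]\le\big(1+(e^p-1)e^{-p}\big)^M\le2^M.$$

By Jensen's inequality, $E[1_{\mathcal G(c,p)}e^{pMY}]\le2^M$. Using (6), we obtain

$$P(\mathcal G(c,p),\ Y>1/L)\le2^Me^{-pM/L}\le e^{-6p}.$$

Now let $D=\lceil\log(\bar WL)/\log(1/\beta_1)\rceil=O(\log\log n)$. Consider the triples $(y',a,b)$ in which $y'$ is the image of $y$ under a path of length less than $D$. Each has the form just treated, and there are at most $K(Kn)^D\le e^p$ of them. The probability that $\mathcal G(c,p)$ occurs and one of them is irregular is therefore at most $e^p(e^{-c_1n}+e^{-6p})\le e^{-4p}$.

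If all of them are regular, then $u\le3+\max_{a,b}R_nu$ at each such $y'$. Starting from $u\le LW$ at depth $D$ and working backward gives

$$u(y)\le\Big(\frac3{1-\beta_1}+L\beta_1^D\Big)W(y)\le C_1-2.$$

Thus $|f(y)|\le c+C_1$. □

**Iteration.** Put $c_0=\|h\|+1$. By Lemma 4.4, $P(|f(x)|>c_0)\le e^{-2p_0}$ for each $x$. Integrating against $m^*$ and applying Markov's inequality gives $P(\mathcal G(c_0,p_0)^c)\le e^{-p_0}$. In the same way, Lemma 4.5 with nonrandom $y$ gives

$$P\big(\mathcal G(c,p)\setminus\mathcal G(c+C_1,2p)\big)\le e^{-2p}.$$

After at most $\log_2n$ doublings we reach nonrandom numbers $c_*\le c_0+C_1\log_2n$ and $p_*$ with

$$\frac n{2\log n}<p_*\le\frac n{\log n},\qquad c_*+C_1+3<L,\qquad P(\mathcal G(c_*,p_*)^c)\le2e^{-p_0}.\tag{10}$$

**Removal of the truncation.** Let $T=\lceil2H\log n\rceil=O(n/\log^4n)$. Call $x$ *safe* if $|f|<L-1$ at its images under all paths of length at most $T$. At these images, $v$ and $\hat V_n$ satisfy the same Shapley equation, and both functions take values in $[0,H]$. Hence $|\hat V_n-v|\le\alpha^TH\le1/n$ at each one-step image of a safe state. Since

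$$q_n-\alpha m^*(v)-q^*=\alpha Q_n(\hat V_n-v)+\alpha(Q_nf-Qh)-(1-\alpha)Qh,$$

every safe $x$ satisfies

$$\Delta_n(x)\le\frac1n+\max_{a,b}|Q_nf-Qh|(x,a,b)+(1-\alpha)\|h\|.\tag{11}$$

By Lemma 4.5 and (10), a nonrandom $x$ is unsafe with probability at most $2e^{-p_0}+(Kn)^{T+1}e^{-4p_*}$, which tends to zero. Together with Lemma 4.4, this proves $\sup_xE\Delta_n(x)\to0$.

**The state of the actual play.** It remains to treat $x_n$, which may depend on the whole sample. Fix any pair of strategies and put $z_s=(x_s,a_s,b_s)$. Take uniform variables $U_s$ on $[0,1]$, independent of each other and of everything else. Call $s$ a *regeneration time* if $U_s\le\chi(z_s,x_{s+1})$.

Conditionally on the past, including $z_s$, the law of $x_{s+1}$ restricted to this event is $\psi(z_s)m^*\le m^*$. Restricted to the complement it is $R(\cdot|z_s)$. The observations before time $s$ belong to that past, while the later ones and $\Xi'$ are independent of the past, of $\xi_s$ and of $U_s$. Therefore, for measurable $\Phi\ge0$ and $s<n$,

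$$E\big[1_{\{s\text{ is a regeneration time}\}}\Phi(x_{s+1},(\xi_i)_{i\ne s},\Xi')\big]\le\sup_xE\,\Phi(x,(\xi_i)_{i\ne s},\Xi').\tag{12}$$

Let $\ell=\lceil2\log n/\log(1/\beta)\rceil$. Since $RW\le\beta W$, a given block of $\ell$ consecutive times contains no regeneration time with probability at most $\bar W\beta^\ell\le\bar W/n^2$. Cut the last $(T+1)\ell$ times before $n$ into $T+1$ such blocks. Outside an event of probability $o(1)$, every block contains a regeneration time and $\mathcal G(c_*,p_*)$ occurs. We work on this event.

We first bound the middle term of (11). Let $J$ be the last block, and let $Q_n^J$ be the empirical kernel of $\Xi^J$. By (9),

$$\|Q_nf-Q_n^Jf^J\|\le\ell(\lambda+2L/n)\le2\ell\lambda\to0.$$

For $s\in J$, each triple $(x_n,a,b)$ is obtained from $x_{s+1}$ and $\xi_{s+1},\ldots,\xi_{n-1}$ through one of at most $K^\ell$ lists of action pairs. If the list is fixed and $x_{s+1}$ is replaced by a constant, this triple is independent of $\Xi^J$. Thus (12), Lemma 4.4 and Markov's inequality give

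$$P\Big(\max_{a,b}|Q_nf-Qh|(x_n,a,b)>e\varepsilon_n+2\ell\lambda\Big)\le o(1)+\ell K^\ell e^{-p_0}\to0.$$

Next suppose that $x_n$ is unsafe. Then some path of length at most $T$ sends it to a state $y$ with $|f(y)|\ge L-1$. One of the $T+1$ blocks contains no index of this path. Let $s$ be a regeneration time in that block. The state $y$ is the image of $x_{s+1}$ under a path that avoids the index $s$ and has length at most

$$D'=(T+1)\ell+T=O(n/\log^3n).$$

By (9) and (10), the sample $\Xi^{\{s\}}$ satisfies $\mathcal G(c_*+1,p_*)$, and $|f^{\{s\}}(y)|>c_*+1+C_1$. For a fixed $s$ and a fixed path, (12) and Lemma 4.5, applied to $\Xi^{\{s\}}$, bound the probability of all this by $e^{-4p_*}$. Hence

$$P(x_n\text{ is unsafe})\le o(1)+n(Kn)^{D'+1}e^{-4p_*}\to0,$$

because $D'\log(Kn)=O(n/\log^2n)=o(p_*)$.

Now (11) gives $E\Delta_n(x_n)\to0$, and Lemma 3.7 completes the proof. □

### 4.2. Proof of Theorem 4.2

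In the model below, action $1$ costs one unit and has no effect on the expected future payoff. In the empirical game, however, the next disturbance is the first one in the play to repeat an earlier value. We arrange that the action taken at this first repetition is rewarded much later, once every value has been repeated many times.

**Names and words.** Let $\theta$ be uniform on $[0,1)\cup[2,3)\cup[4,5)$. Let $g:\mathbb R\to[-1,1]$ be a $1$-Lipschitz function equal to $-1$, $0$, $1$ on these three intervals. The binary digits of the fractional part of $\xi_0$ are fair bits, independent of each other and of $g(\xi_0)$. Split them into countably many infinite families, and call the first family $\iota_1,\iota_2,\ldots$

For each *level* $l\ge1$, put

$$N_l=2^{10^l},\qquad T_l=\lceil80N_l\log N_l\rceil.$$

The *$l$-name* of $s\in\mathbb R$ is $(g(s),\iota_1(s),\ldots,\iota_{3\cdot10^l}(s))$. Under $\theta$ there are $3N_l^3$ equally likely names, and words will be formed from these. A name is *void* if all its digits $\iota_i$ are zero. The sets $E_l$ of points with a void $l$-name decrease in $l$, and $\theta(E_l)=N_l^{-3}$.

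Let $w=(w_0,\ldots,w_{T-1})$ be a word of nonvoid $l$-names, with indices read modulo $T$. Define a bipartite multigraph $\Gamma_w$ as follows. It has vertices $c^+$ and $c^-$ for each name $c$ in $w$, and its edge number $t$ joins $w_{t-1}^+$ to $w_t^-$. If $I_c=\{t:w_t=c\}$, then the edges at $c^-$ form the set $I_c$ and those at $c^+$ form the set $I_c+1$.

Let $\mathcal W_l$ be the finite set of words with these three properties:

- $T_l\le T<T_l+N_l$;
- for some $n(w)\in[N_l,2N_l)$, the first $n(w)$ names are distinct and no other name occurs;
- for every $c$, the graph $\Gamma_w-c^+$ is connected and has no bridge.

The last property implies that each name in $w$ occurs at least twice. Let $i(w)<n(w)$ be the first position of the name $w_{n(w)}$. Let $\sigma(w)$ be the sign of the sum of the $g$-components of the first $n(w)$ names.

Let $Z_w\subset\mathbb F_2^T$ be the cycle space of $\Gamma_w$, that is, the set of edge labelings whose sum at every vertex is zero. We use two facts.

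**(P1)** Every labeling of $I_c+1$ with sum zero extends to an element of $Z_w$. To see this, pair up the edges labeled $1$, complete each pair to a cycle by a path in $\Gamma_w-c^+$, and add these cycles.

**(P2)** For every name $c$ and every edge $t\notin I_c+1$, some element of $Z_w$ vanishes on $I_c+1$ and equals $1$ at $t$. Indeed, $t$ lies on a cycle of $\Gamma_w-c^+$. If $c$ does not occur in $w$, so that $I_c$ is empty, use instead any name of $w$ other than $w_{t-1}$.

By (P1), there is a linear map $\Lambda_c:Z_w\to Z_w$ with

$$(\Lambda_c\rho)(t+1)=\rho(t)\qquad\text{for }t\in I_c.$$

Take $\Lambda_c=0$ if $c$ does not occur in $w$. Let $\Lambda_c'$ be a linear projection of $Z_w$ onto the elements vanishing on $I_c+1$. For $c=w_{n(w)}$, choose $e_c\in Z_w$ whose restriction to $I_c+1$ is the indicator of $\{i(w)+1,n(w)+1\}$. For all other names put $e_c=0$.

**The model.** Let $A=\{0,1\}$. We omit the single action of player 2 from the notation. A *register of type* $w\in\mathcal W_l$ is a sequence $(\rho,\eta_1,\eta_2,\ldots)$ of elements of $Z_w$, and its *output* is $\rho(0)$. Under the action $a$ and a disturbance $s$ with $l$-name $c$, it becomes

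$$\eta'_i=\eta_{i+1}+\kappa_i(s)\quad(i\ge1),\qquad\rho'=\Lambda_c\rho+\kappa_0(s)+\Lambda'_c\eta'_1+ae_c.\tag{13}$$

Here $\kappa_0(s),\kappa_1(s),\ldots\in Z_w$ are built from a family of digits reserved for this register, so that under $\theta$ they are independent and uniform.

We use $D_l$ registers of each type $w\in\mathcal W_l$, where $D_l\ge1$ is so large that

$$|\mathcal W_l|\,2^{1-D_l}\max_{t<2N_l}H_t\le2^{-l}.\tag{14}$$

A state $x$ consists of all the registers and a number $y\in[-1,1]$. With the product topology, $X$ is compact and metrizable. Define the continuous functions

$$\zeta_l(x)=\Big[\sum_{w\in\mathcal W_l}\sigma(w)1_{\{\text{all registers of type }w\text{ have output }1\}}\Big]_1,\qquad\zeta=\sum_{l\ge1}2^{-l}\zeta_l.$$

The remaining dynamics and the payoff are

$$y'=\zeta(x)g(s),\qquad r(x,a)=y-a.$$

In the initial state $x_0$, all coordinates are zero.

Under $\theta$, whatever $x$ and $a$ are, the new registers are independent, uniform, and independent of $g(\xi)$. Also, $y'=0$ when $g(\xi)=0$. Thus Assumption 3.1 holds with $W=1$, $\psi=1/3$ and $\beta=2/3$. Assumption 3.2 is clear.

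Since $\theta(g)=0$, we have $V_\alpha(x)=y$ and $j^*=0$. Hence $V_\alpha(F(x,a,s))=\zeta(x)g(s)$, and Assumption 3.3 holds.

**Lemma 4.6.** Condition on the names, at all levels, of $\xi_0,\ldots,\xi_{n-1}$, and suppose that their $l$-names are distinct. Fix $t\ge1$ and indices $u_0,\ldots,u_{t-1}<n$. Start a register of type $w\in\mathcal W_l$ at zero and drive it by $\xi_{u_0},\ldots,\xi_{u_{t-1}}$ and the actions $a_0,\ldots,a_{t-1}$. Let $w'$ be the word of $l$-names of these disturbances.

(a) If $w'=w$, the output is $a_{i(w)}+a_{n(w)}$ modulo $2$.

(b) If $w'$ is not a concatenation of copies of $w$ and all actions are $0$, the output is a fair bit. The outputs of different registers are then independent.

*Proof.* (a) By (13),

$$\rho_{s+1}(s+1)=\rho_s(s)+\kappa_0(\xi_{u_s})(s+1)+a_se_{w_s}(s+1).$$

Sum over $s<T$. The $\kappa_0$-terms belonging to a name $c$ add up the labels of a single element of $Z_w$ at the vertex $c^+$, so they cancel. The action terms give the stated value.

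(b) At time $s\ge1$, the coordinate $\eta_1$ equals $\omega_s:=\sum_{i=1}^s\kappa_i(\xi_{u_{s-i}})$. The term $\kappa_s(\xi_{u_0})$ occurs once in $\omega_s$ and in none of $\omega_1,\ldots,\omega_{s-1}$. Hence the $\omega_s$ are independent and uniform, and they are independent of the variables $\kappa_0(\xi_i)$.

Align $w'$ with the periodic word $\cdots www$ at their right ends. At a position $s$ where they agree,

$$\rho_{s+1}(s+1-t)=\rho_s(s-t)+\kappa_0(\xi_{u_s})(s+1-t).$$

Suppose first that they disagree somewhere. Let $s$ be the last such position, and put $c=w'_s$. The output is $(\Lambda'_c\omega_{s+1})(s+1-t)$ plus a function of $\omega_1,\ldots,\omega_s$ and the $\kappa_0(\xi_i)$. Since $s+1-t\notin I_c+1$, it is a fair bit by (P2).

Otherwise, $w'$ consists of a proper suffix $(w_\tau,\ldots,w_{T-1})$, with $0<\tau<T$, followed by zero or more copies of $w$. The full copies contribute zero. Some name $c$ occurs in $w$ both before position $\tau$ and from $\tau$ on: take $c=w_{T-1}$ if $\tau\ge n(w)$, and $c=w_0$ otherwise. Its contribution is the sum of a uniform element of $Z_w$ over a nonempty proper subset of $I_c+1$. By (P1) this is a fair bit, and it is independent of the other contributions.

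Different registers use disjoint families of digits, which gives their independence. □

**The empirical game at time $n$.** Let $l$ be large and $N_l\le n<2N_l$. Continue the actual play by an empirical one. That is, put $u_s=s$ for $s<n$, and let $u_n,u_{n+1},\ldots$ be independent and uniform on $\{0,\ldots,n-1\}$. Write $P^*$ and $E^*$ for probability and expectation over these indices. The *current word* at time $t$, at a given level, is the word of names of $\xi_{u_0},\ldots,\xi_{u_{t-1}}$.

Let $\mathcal A_t$ be the event that, for some $w\in\bigcup_{l'\ge l}\mathcal W_{l'}$ other than the current word of its level, all registers of type $w$ have equal outputs at time $t$. By the linearity of (13), actions shift all outputs of one type equally. So $\mathcal A_t$ does not depend on the actions.

Put $\bar g=\theta_n(g)$. Let $\mathcal E_n$ be the event, determined by the sample, that the $l$-names of the sample are distinct and nonvoid and that

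$$|\bar g|\ge N_l^{-2/3},\qquad\theta_n(E_{l-1})\ge\tfrac12N_{l-1}^{-3},\qquad\sum_{t>n}\alpha_n^{t-n}P^*(\mathcal A_t)\le2.\tag{15}$$

We claim that $P(\mathcal E_n)\to1$ as $l\to\infty$, uniformly in $n\in[N_l,2N_l)$. The condition on names fails with probability $O(1/N_l)$. The first two inequalities in (15) hold with probability tending to one, by the central limit theorem and Chebyshev's inequality.

For the third inequality, condition on names whose $l$-parts are distinct. The expected number of times at which the current word is a concatenation of two or more copies of a word in $\mathcal W_l$ is at most

$$\sum_{T\ge T_l}\sum_{q\ge2}n^{-(q-1)T}\le1.$$

A word of higher level has more than $n$ distinct names, so no concatenation of its copies is ever current. By Lemma 4.6(b) and (14), the remaining cases contribute at most $2^{1-l}$ in expectation to the sum in (15). Markov's inequality proves the claim.

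We next show that, on $\mathcal E_n$,

$$P^*(\text{the current word at time }t\text{ is in }\mathcal W_l)\ge\tfrac34\qquad\text{for }T_l\le t<T_l+N_l.\tag{16}$$

Only the graph condition needs checking. The edges numbered $n+1,n+3,\ldots$ are independent uniform edges of the complete bipartite graph $K_{n,n}$. Among them choose two disjoint groups of $\lceil9n\log n\rceil$ edges. In $K_{n,n}-c^+$, a set of $i\le n-1$ vertices has at least $i(n-1)-i^2/2\ge in/3$ edges leaving it. A group misses all of these with probability at most $n^{-3i}$. Except with probability

$$2n\sum_{i\ge1}(2n)^in^{-3i}=O(1/n),$$

each group therefore connects all vertices of $K_{n,n}-c^+$, for every $c$. A graph with two edge-disjoint connected spanning subgraphs has no bridge. This proves (16).

**The decision at time $n$.** Suppose that $\mathcal E_n$ occurs and that the actual past actions satisfy $\sum_{s<n}a_s\le n/4$. Take an optimal continuation in the empirical game after $a_n=0$, and express its actions as functions of the indices drawn so far. Use the same later actions after $a_n=1$. Denote the two resulting state sequences by $x_t^0$ and $x_t^1$. Since $E^*y_{t+1}=\bar g\,E^*\zeta(x_t)$,

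$$q_n(x_n,1)-q_n(x_n,0)\ge-1+\sum_{t>n}\alpha_n^{t+1-n}\,\bar g\,E^*[\zeta(x_t^1)-\zeta(x_t^0)].\tag{17}$$

The registers of levels below $l$ coincide in the two plays from the first draw in $E_{l-1}$ onward, because $\Lambda_c=0$ and $e_c=0$ for void names. By (15), these levels contribute at least $-4N_{l-1}^3|\bar g|$ to the sum in (17).

Outside $\mathcal A_t$, Lemma 4.6(a) gives, for $a=0,1$,

$$\sum_{l'\ge l}2^{-l'}\zeta_{l'}(x^a_t)=2^{-l}\operatorname{sgn}(\bar g)\,1_{\{\text{current word}\,\in\,\mathcal W_l\}}\,1_{\{a\ne a_{u_n}\}}.$$

By (15), using this formula on $\mathcal A_t$ as well changes the sum in (17) by at most $8|\bar g|$. The difference of the last indicator between $a=1$ and $a=0$ is $1-2a_{u_n}$, whose mean is at least $1/2$. For $T_l\le t<T_l+N_l$, its expectation over the event in (16) is thus at least $1/4$. At all other times the formula gives zero.

Finally, $H_n\ge400N_l$ implies $\alpha_n^{T_l+N_l}\ge N_l^{-1/4}$ for large $l$. Since $N_{l-1}^3=N_l^{3/10}$, we conclude that

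$$q_n(x_n,1)-q_n(x_n,0)\ge-1+N_l^{-2/3}\big(2^{-l-2}N_l^{3/4}-4N_l^{3/10}-8\big)>0.$$

Thus, on $\mathcal E_n$, the strategy $\pi^1_*$ plays $a_n=1$ unless it has already played action $1$ more than $n/4$ times. Let $G_l\le N_l$ count the times $n\in[N_l,2N_l)$ at which $\mathcal E_n$ occurs. Then

$$\sum_{t<2N_l}a_t\ge\min\{N_l/4,\,G_l\}\ge G_l/4,\qquad EG_l=(1-o(1))N_l.$$

In the actual game $Ey_t=0$ for all $t$. The expected average payoff over the first $2N_l$ stages is therefore at most $-1/8+o(1)$. □

## 5. VANISHING DISCOUNT UNDER COMPACT ACTION SETS

With infinitely many actions, a single action can describe the whole sample. The critical exponent is then smaller, and it depends on the dimension.

**Theorem 5.1.** (a) Let Assumptions 3.1–3.3 hold. If $\alpha_t\to1$ and $H_t=o(t^{1/m})$, then the empirical and the averaged strategies are average optimal. For bounded disturbances, this covers $H_t=O(t^\nu)$ with any $\nu<1/\max\{2,k\}$.

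(b) For every $k$ there is a model satisfying Assumptions 3.1–3.3, with bounded disturbances in $\mathbb R^k$ and $|B|=1$, that has the following property. If $H_t\ge t^\nu$ for some $\nu>1/\max\{2,k\}$ and all large $t$, then $J(x,\pi^1_*,\pi^2)\le j^*-1/4$ for every $x$ and every choice of $\pi^1_*$.

*Proof.* (a) Let $\delta_t$ be the supremum of $|\theta_t(u)-\theta(u)|$ over the $1$-Lipschitz functions with $\|u\|\le1$. Under the moment condition of Assumption 3.3, Dudley's estimate gives $E\delta_t=O(t^{-1/m})$; see [4] and [11, (38)].

The functions $\phi_\alpha(F(z,\cdot))$ are uniformly bounded and equi-Lipschitz, so $\|(Q_t-Q)\phi_\alpha\|\le C\delta_t$. By contraction,

$$\|\hat V_t-V_{\alpha_t}\|\le CH_t\delta_t.\tag{18}$$

With $\alpha=\alpha_t$ we have

$$q_t-\alpha m^*(V_\alpha)-q^*=\alpha Q_t(\hat V_t-V_\alpha)+\alpha(Q_t-Q)\phi_\alpha+Q(\alpha\phi_\alpha-h).$$

By Lemma 3.6, $\sup_x\Delta_t(x)\le C(H_t\delta_t+1-\alpha_t)$. The expectation of this bound tends to zero, and Lemma 3.7 applies.

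(b) Let $\theta$ be uniform on $S_0\cup S_1$, where $S_0=[0,1)^k$ and $S_1=[2,3)^k$. Let $\mathcal L$ be the set of $1$-Lipschitz functions $g:\mathbb R^k\to[-1,1]$ that vanish on $S_0$ and satisfy $\theta(g)=0$. It is compact and metrizable under locally uniform convergence. For $l\ge0$, cut $S_0$ into $2^{2^l}$ slabs of equal volume, and let $\mathcal U_l$ be the finite family of unions of exactly half of them. Set

$$X=\{0,1,\ldots\}\times[-1,1],\qquad A=\{0,1\}\times\mathcal L\times\prod_{l\ge0}\mathcal U_l.$$

For $x=(l,y)$ and $a=(c,g,(U_i)_i)$, define

$$r(x,a)=y-c,\qquad F(x,a,s)=\big((l+c)1_{\{s\notin U_l\}},\ 1_{\{l\ge1\}}g(s)\big).$$

We call $l$ the level of $x$. The next state is $(0,0)$ whenever $s\in U_l$, and $\theta(U_l)=1/4$. So Assumption 3.1 holds with $W=1$, $\psi=1/4$ and $\beta=3/4$. Assumption 3.2 is clear. As before, $V_\alpha(x)=y$, so that $j^*=0$ and Assumption 3.3 holds.

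Put $\gamma_n=\max_{g\in\mathcal L}\theta_n(g)\ge0$. We claim that

$$P\big(\gamma_n\ge n^{-1/\max\{2,k\}}/\log n\big)\to1.\tag{19}$$

For $k\le2$, apply the central limit theorem to $\pm g$, for a fixed $g\in\mathcal L$ of positive variance.

For $k\ge3$, let $\varrho(s)$ be the distance from $s$ to the sample, truncated at $1$, and let $\bar\varrho$ be its mean over $S_1$. For a small constant $c_k>0$, the balls of radius $c_kn^{-1/k}$ around the observations cover at most half of $S_1$. Hence $\bar\varrho\ge c_kn^{-1/k}/2$. The function equal to $\bar\varrho-\varrho$ on $S_1$ and to $0$ on $S_0$ extends to an element of $\mathcal L$, whose empirical mean is $\theta_n(S_1)\bar\varrho$. This proves (19).

The empirical value has the form $\hat V_n(l,y)=y+v_n(l)$. Let $l_n$ be the least $l\ge1$ with $2^{2^l}\ge2n$, so that $2^{l_n}=O(\log n)$. In the empirical game, starting at level $0$, consider the following strategy:

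- always choose a function $g$ attaining $\gamma_n$;
- always choose each $U_l$ of least empirical mass;
- choose $c=1$ in the first $l_n$ stages and $c=0$ afterward.

The chosen sets have empirical mass at most $1/2$, and $U_{l_n}$ has mass zero. With probability at least $2^{-l_n}$, the play therefore reaches level $l_n$ at stage $l_n$ and stays there. Thus

$$v_n(0)\ge-l_n+2^{-l_n}\alpha_n^{l_n+1}H_n\gamma_n.$$

By (19) and the hypothesis on $H_n$, we get $P(v_n(0)>0)\to1$.

At a state $(0,y)$, every action with $c=0$ has $q_n$-value $y+\alpha_nv_n(0)$, so it is not optimal when $v_n(0)>0$. In the actual play, at each time $n\ge1$, the level is $0$ with probability at least $1/4$ and $Ey_n=0$. Hence $\limsup_nEr(x_n,a_n)\le-1/4$. □

## 6. CONCLUDING REMARKS

The counterexamples are not caused by inconsistent estimation of the value. Under Assumptions 3.1–3.3, inequality (18) shows that $(1-\alpha_t)\hat V_t(x)\to j^*$ in mean for every schedule with $\alpha_t\to1$, however fast. What fails is the comparison between actions. A gain per stage that vanishes as $t\to\infty$, accumulated over a long enough horizon, outweighs a real cost.

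The critical exponents are determined, but two boundary questions remain open. For finite action sets, we do not know the exact threshold between $t/\log^5t$ and $400t$, and neither the power $5$ nor the constant $400$ has been optimized. For compact action sets, we have not decided the endpoint $\nu=1/\max\{2,k\}$.

The negative results concern the empirical strategies and make no assertion about the averaged ones. The positive results use the pathwise drift condition of Assumption 3.1(b). As Remark 3.4 shows, it allows a payoff that is unbounded on $X$, but makes it bounded along all plays from a given initial state.
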